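# Federated Alternating LoRA Converges from Random Initialization with Few Samples per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** RoLoRA fine-tunes LoRA adapters in a federation by updating and averaging the two factors in alternate rounds. For a rank-one linear model in dimension $d$, Chen et al. proved that it converges exponentially. From a random start, their theorem needs order $d^3$ samples per client in every step and order $d\log(1/\epsilon)$ iterations. We show that the same algorithm needs only $O(\log N)$ samples at each of $N$ clients, $O(d)$ samples in total, and $O(\log(d/\epsilon))$ iterations, with one dataset reused throughout. The total sample size is optimal, and the iteration count is tight for the algorithm. The result extends to targets of any rank and to adapters whose rank exceeds that of the target. For fixed rank, $O(d\log d)$ samples suffice whatever the condition number. When the two ranks agree, an $r\times r$ preconditioner at the server reduces this to $O(d)$ for every rank.

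## 1 Introduction

Low-Rank Adaptation (LoRA) [10] fine-tunes a pretrained model by learning a product $AB$ of a down-projection and an up-projection. Only these small factors have to be communicated, which makes LoRA attractive in federated learning. However, averaging the factors separately does not average their products. FFA-LoRA [19] avoids the mismatch by freezing $A$. RoLoRA, proposed by Chen et al. [4], freezes the two factors in turn, so that both are learned.

The main theorem of [4] (Theorem 4.5 there) concerns $N$ clients, each with $m$ Gaussian samples from a common rank-one linear model in dimension $d$. Let $\delta_0$ be the sine of the initial angle to the target, and put $\tau=(1-\delta_0^2)^{-1/2}$. The theorem gives $\epsilon$-accurate recovery after order $\tau^2\log(\delta_0/\epsilon)$ iterations, provided that $m\gtrsim \tau^4(d+\log N)$. Its concentration bounds treat the iterate as independent of the data, so each step needs a fresh batch.

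A random start has $\tau^2\asymp d$, and the requirement becomes $m\gtrsim d^3$. A client with $d$ samples can already recover the target alone. The guarantee therefore does not reach the regime $m\ll d$ in which clients need to collaborate. We prove convergence in that regime.

### 1.1 Main Contributions

- **Optimal sample size at rank one.** From a random start, the algorithm of [4] converges in $O(\log(d/\epsilon))$ iterations when $m\gtrsim\log(2N)$ and $Nm\gtrsim d$. The data are drawn once. We give matching lower bounds for the total sample size and for the algorithm's iteration count.
- **General rank.** We prove convergence for rank-$r$ adapters and targets of any rank $k\le r$, with $m\gtrsim r+\log N$. The total sample size is linear in $d$, up to a polynomial in $r$ and at most one logarithm, for every condition number.
- **Preconditioning.** If $k=r$ and the server rescales the averaged gradient, then $Nm\gtrsim d$ suffices for every rank. The iteration count becomes $O(\log(1/\epsilon))$.

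### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\dagger$ for the pseudoinverse, and $\operatorname{col}$ for the column space. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Preliminaries and Related Works

### 2.1 Guarantees for LoRA

Several later works study alternating or complementary factor updates. Liu et al. [14] prove linear convergence of a locally alternating method under a restricted isometry assumption. Kim et al. [11] compare fixed and adaptive layer-wise schedules, and Ma et al. [15] obtain a sublinear rate for general objectives.

In the centralized version of our model, Zhang, Liu and Chen [25] prove subspace alignment from a random start and linear convergence from a spectral start. To our knowledge, [4] remains the best finite-sample recovery guarantee for RoLoRA.

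### 2.2 Alternating Methods for Low-Rank Recovery

FedRep [5] and the method of Nayer and Vaswani [16] also combine exact minimization in one factor with a gradient step in the other. They allow few samples per client. Their guarantees use spectral initialization and fresh batches, and their local factors are not averaged.

For rank-one matrix sensing, randomly initialized alternating minimization is analyzed by Lee and Stöger [13] and, with sample splitting, by Chandrasekher et al. [3].

### 2.3 Reusing Data Introduces Dependence

When data are reused, the down-projection depends on the design matrix $X_i$ of every client. The usual remedy is a concentration bound that holds uniformly over all down-projections. No such bound is available when $m<d$. In that case $X_i$ has a kernel, and the local least-squares solution can blow up as a direction of $A$ approaches it.

We show instead that the iterates stay close to a low-dimensional Krylov space of the pooled covariance. This space does not depend on how the samples are split among clients, and a uniform bound does hold near it.

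## 3 RoLoRA at General Rank

**Model.** Client $i$ holds $X_i\in\mathbb R^{m\times d}$ and $Y_i=X_iW^*$. The entries of the $X_i$ are independent standard Gaussians, drawn once. The target $W^*=A^*B^*$ has rank $k\le r\le d$, where $A^*\in\mathbb R^{d\times k}$ has orthonormal columns. Its nonzero singular values are $\sigma_1\ge\dots\ge\sigma_k$, and $\kappa=\sigma_1/\sigma_k$. The local loss is
$$l_i(A,B)=\tfrac1m\|Y_i-X_iAB\|_F^2 .$$

**Algorithm 1.** Start from $A_0\in\mathbb R^{d\times r}$ with orthonormal columns, chosen independently of the data. For $t=0,1,\dots$:

1. The server averages the local minimizers: $B_{t+1}=\frac1N\sum_i (X_iA_t)^\dagger Y_i$.
2. It averages the local gradients and sets $\tilde A=A_t-\frac{\eta}{N}\sum_i\nabla_A l_i(A_t,B_{t+1})$.
3. It takes $A_{t+1}$ to be an orthonormal basis of $\operatorname{col}(\tilde A)$.

For $k=r=1$, this is Algorithm 2 of [4].

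## 4 Analysis

We first analyze Algorithm 1 and give lower bounds. We then turn to the preconditioned variant.

### 4.1 Convergence on a Fixed Dataset

Let $n=Nm$, let $X\in\mathbb R^{n\times d}$ stack the $X_i$, and put $S=X^\top X/n$. Step 1 applies the linear map
$$b_A(v)=\frac1N\sum_{i=1}^N (X_iA)^\dagger X_iv$$
to each column of $W^*$. Fix a failure probability $\beta\in(0,1/2)$ and put $q=r+\log(1/\beta)$.

**Assumption 4.1.** A bound $L_{\max}\ge\sigma_1$ is known.

**Definition 4.2 (Angle distance).** Put $\delta_t=\|(I-A_tA_t^\top)A^*\|$. We take $\delta_0<1$ and write $\tau=(1-\delta_0^2)^{-1/2}$.

**Definition 4.3 (Krylov weight).** Choose nested subspaces $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ of $\mathbb R^d$ with
$$\operatorname{col}(A^*)+\operatorname{col}(A_0)\subseteq\mathcal F_0,\qquad S\mathcal F_j\subseteq\mathcal F_{j+1},\qquad \dim\mathcal F_j=\min\{d,2r(j+1)\}.$$
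Let $Q_j$ project orthogonally onto $\mathcal F_j\cap\mathcal F_{j-1}^\perp$, where $\mathcal F_{-1}=\{0\}$, and put $\mathcal K=\sum_j2^jQ_j$. A matrix $A\in\mathbb R^{d\times r}$ is *admissible* if $A^\top A=I$ and $\|\mathcal KA\|\le3$.

Such subspaces exist because $S\mathcal F_{j-1}\subseteq\mathcal F_j$ implies $\dim(\mathcal F_j+S\mathcal F_j)\le\dim\mathcal F_j+2r$. We fill any missing dimensions with standard basis vectors in order. For fixed $A^*$ and $A_0$, the weight $\mathcal K$ is then a measurable function of $S$.

The following lemma says that averaging the local solutions nearly reproduces the pooled solution, even when $A$ depends on the data.

**Lemma 4.4 (Uniform averaging).** *Suppose $m\ge C(q+\log N)$ and $n\ge Cd$. With probability at least $1-\beta/2$, the following hold for every admissible $A$.*

*(a) Every $X_iA$ has full column rank, and $\|b_A(v)\|\le10^{-4}\|v\|$ whenever $A^\top v=0$.*

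*(b) For every $v\in\mathbb R^d$,*
$$\big\|b_A(v)-(A^\top SA)^{-1}A^\top Sv\big\|\le\frac{Cq^2}{m\sqrt N}\,\|\mathcal Kv\| .$$

**Theorem 4.5 (Convergence of RoLoRA without fresh samples).** *Under Assumption 4.1, run Algorithm 1 with $0<\eta\le0.99/L_{\max}^2$. Put*
$$\Gamma=\begin{cases}\min\{\kappa^2,\ k\log(3\tau)\},&k=r,\\ k\log(3\tau),&k<r,\end{cases}$$
*and suppose that*
$$m\ge C(q+\log N),\qquad Nm\ge C\,\Gamma\Big[d+q\tau^2\Big(1+\frac{q^3}{m}\Big)\Big].\tag{1}$$
*With probability at least $1-\beta$, all iterates are well defined and satisfy*
$$\|A_tB_{t+1}-W^*\|_F\le1.01\,\delta_t\|W^*\|_F .$$
*On the same event:*

*(a) If $k=r$, then $\delta_t\le\sqrt{2r}\,\tau\delta_0\exp(-c\eta\sigma_k^2t)$ for every $t\ge0$.*

*(b) If $k<r$, then for every $\epsilon\in(0,1)$ we have $\delta_t\le\epsilon$ whenever*
$$t\ge\frac{C}{\eta\sigma_k^2}\big[k\log(3\tau)+\log(1/\epsilon)\big].$$

**Remark 4.6.** The theorem of [4] allows $\eta\le1/L_{\max}^2$. We stay below this endpoint because even the population recursion loses its linear rate there. At rank one with $\eta\sigma_1^2=1$, that recursion multiplies the tangent of the angle $\theta$ by $(1-2\cos^2\theta)/(1+2\sin^2\theta)$. The modulus of this factor tends to one as $\theta\to0$.

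**Corollary 4.7 (Random initialization).** *Let $A_0$ be uniformly random, $L_{\max}\le2\sigma_1$, $\eta=0.99/L_{\max}^2$, and $m\ge C(r+\log N)$. In each of the following cases, with probability at least $0.99$, we have $\delta_t\le\epsilon$ for all $\epsilon\in(0,1)$ and all $t$ in the stated range.*

*(a) $k=r$, $\ Nm\ge Cd\,r^2(1+r^3/m)\min\{\kappa^2,r\log(3d)\}$, and $t\ge C\kappa^2\log(3d/\epsilon)$.*

*(b) $k<r$, $\ Nm\ge Cd\,r^2(1+r^3/m)\,k\log(3d)$, and $t\ge C\kappa^2[k\log(3d)+\log(1/\epsilon)]$. The factor $r^2$ can be dropped if $r\ge2k$.*

The proofs are in Appendix A2. We split the tangent of the principal angles into two parts. One is inherited from the initialization and may be large. The other is created by sampling error. We control the residual of Step 1 in a norm adapted to this splitting (Lemma A.3) and derive a one-step energy inequality (Lemma A.4). This inequality keeps the second part small, which makes every iterate admissible. It also gives the contraction.

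**Proposition 4.8 (Lower bounds).**

*(a) Let $A^*$ be uniformly random, $B^*$ fixed, and $Nm<d$. Every estimator $\hat W$ based on the pooled data satisfies*
$$\mathbb E\|\hat W-W^*\|_F^2\ge(1-Nm/d)\,\|W^*\|_F^2 .$$

*(b) Let $k=r=1$ and $\eta\sigma_1^2\le1/4$, and put $\theta_t=\arcsin\delta_t$. On the event of Theorem 4.5,*
$$\tan\theta_t\ge\exp(-6\eta\sigma_1^2t)\tan\theta_0\quad\text{for all }t .$$

**Comparison with the earlier guarantee.** For $k=r=1$, a random start and $\eta\asymp\sigma_1^{-2}$, the sufficient conditions are as follows, up to constants.

| | Chen et al. [4] | Corollary 4.7 |
|---|---|---|
| Data | fresh at each step | drawn once |
| Samples per client | $d^2(d+\log N)$ per step | $\log(2N)$ |
| Total samples | $Nd^2(d+\log N)$ per step | $d$ |
| Iterations | $d\log(1/\epsilon)$ | $\log(d/\epsilon)$ |

By Proposition 4.8(a), no method can improve the order of the total sample size. By part (b), Algorithm 1 needs order $\log(d/\epsilon)$ iterations when $\eta\sigma_1^2\le1/4$.

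### 4.2 Removing the Rank and the Condition Number

The server knows $B_{t+1}$, so it can apply the preconditioner of scaled gradient descent [20, 23] without extra communication. Replace Step 2 by
$$\tilde A=A_t-\frac1{2N}\sum_i\nabla_Al_i(A_t,B_{t+1})\,(B_{t+1}B_{t+1}^\top)^{-1}.\tag{2}$$

**Theorem 4.9 (Preconditioned RoLoRA).** *Let $k=r$, $\delta_0<1$, $m\ge C(q+\log N)$ and $Nm\ge Cd$. With probability at least $1-\beta$, the iterates using (2) are well defined, and for all $t\ge 0$,*
$$\delta_t\le\gamma^t\delta_0,\qquad \|A_tB_{t+1}-W^*\|_F\le1.01\,\delta_t\|W^*\|_F ,$$
*where $\gamma=C\sqrt{(d+q)/(Nm)}\le1/2$.*

## 5 Conclusion

On the linear model, RoLoRA recovers the target from a random start even when every client holds far fewer samples than the dimension. It needs no fresh data. For fixed rank and condition number, with the adapter rank equal to the target rank, it uses the optimal order of samples and logarithmically many rounds. Server-side preconditioning gives the optimal order of samples for every rank and condition number.

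# Appendix

## A1 Discussion

**Connection to subspace iteration.** With infinite data, Algorithm 1 is Oja's subspace rule [17], a gradient method on the Grassmannian; see [1] for a global analysis of steepest descent there. We borrow the tangent of the principal angles as a potential from analyses of the power method [9]. Determinant potentials appear in [7, 22]. Here both must withstand errors that depend on the trajectory.

**Connection to distributed estimation.** For a fixed model, an average of local estimators agrees with the pooled estimator to first order [24]. Lemma 4.4 makes this cancellation uniform over a data-dependent class of models. Combining Krylov bases with rotational invariance is a familiar device in random matrix theory [8] and in query lower bounds [2].

**Limitations.** We assume homogeneous clients, noiseless labels, Gaussian designs and full participation, as does the main theorem of [4]. We do not claim that the powers of $r$, the factor $\Gamma$ or the term $\log N$ in (1) are necessary. The constants are not optimized.

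## A2 Theoretical Analysis on the Linear Model

### A2.1 Notation

We condition on $A_0$. Since $\delta_0<1$, the space $\operatorname{col}(A_0)\cap\operatorname{col}(A^*)^\perp$ has dimension $r-k$. Let $A_\circ$ be an orthonormal basis of it, and put
$$P=[A^*,A_\circ],\quad P_\perp=I-PP^\top,\quad \Lambda=2\eta P^\top W^*W^{*\top}P,\quad D=S-I,\quad \hat D=P_\perp D .$$
Thus we treat an over-ranked adapter by padding the target with zero singular values. The matrix $\Lambda$ vanishes outside its leading $k\times k$ block, and its nonzero eigenvalues are $\lambda_j=2\eta\sigma_j^2\le1.98$. Also $\operatorname{col}(P)\subseteq\mathcal F_0$.

For an iterate $A=A_t$, define the population and actual residuals
$$E=(I-AA^\top)P,\qquad R=P-A\,b_A(P).$$
Suppose $A$ is admissible and the event of Lemma 4.4 holds. Then $b_A(A)=I$, so
$$R=E-A\,b_A(E),\qquad b_A(R)=0,\qquad \|(R-E)x\|\le10^{-4}\|Ex\|\ \text{ for all }x.\tag{3}$$
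Since $B_{t+1}=b_A(P)P^\top W^*$,
$$\|W^*-AB_{t+1}\|_F=\|RP^\top W^*\|_F\le1.01\|(I-AA^\top)W^*\|_F\le1.01\,\delta_t\|W^*\|_F.\tag{4}$$
The averaged gradient is $-2S(W^*-AB_{t+1})B_{t+1}^\top$, and $b_A(P)^\top=(P-R)^\top A$. Hence
$$\tilde A=\big(I+SR\Lambda(P-R)^\top\big)A.\tag{5}$$

When $P^\top A$ is invertible, define
$$U=A(P^\top A)^{-1},\qquad T=U-P,\qquad \Omega=(U^\top U)^{-1}=(I+T^\top T)^{-1}.$$
Then $P^\top T=0$, and
$$E=P-U\Omega=-(I-AA^\top)T,\qquad E^\top E=I-\Omega.\tag{6}$$
The singular values of $P^\top A_0$ are those of $A^{*\top}A_0$ together with $r-k$ ones. Therefore
$$\|T_0\|=\tau\delta_0,\qquad \log\det(I+T_0^\top T_0)\le2k\log\tau.\tag{7}$$
Let $V_*$ be an orthonormal basis of $\operatorname{col}(T_0)$, which lies in $\mathcal F_0\cap\operatorname{col}(P)^\perp$.

### A2.2 Auxiliary

We use four standard facts.

**(F1)** For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ [6]. For $a=b$, we have $\mathbb P(\sigma_{\min}\le u/\sqrt b)\le Cu$ [18].

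**(F2)** Let $\hat\Sigma$ be the sample covariance of $m$ draws from $\mathcal N(0,\Sigma)$, where $\|\Sigma\|=1$. For $u\ge1$ and $s=(\operatorname{tr}\Sigma+u)/m$, we have $\|\hat\Sigma-\Sigma\|\le C(\sqrt s+s)$ with probability at least $1-e^{-u}$ [12].

**(F3)** Suppose a separable process satisfies $\|\xi_x-\xi_y\|_{\psi_2}\le K\,\mathsf d(x,y)$, and let $\mathcal N(u)$ be the covering numbers of its index set. Integrating the tail bound in [21, Theorem 8.1.6] gives, for $p\ge2$,
$$\Big\|\sup_{x,y}|\xi_x-\xi_y|\Big\|_{L^p}\le CK\Big(\int_0^\infty\sqrt{\log\mathcal N(u)}\,du+\sqrt p\,\operatorname{diam}\Big).$$

**(F4)** If $O$ is uniform on $SO(a)$ and $f$ is $K$-Lipschitz in Frobenius norm, then $\|f(O)-\mathbb Ef(O)\|_{\psi_2}\le CK/\sqrt a$ [21, Theorem 5.2.7].

**Lemma A.1.** *If $H\mathcal F_j\subseteq\mathcal F_{j+s}$ for all $j$, then $\|\mathcal KH\mathcal K^{-1}\|\le2^{s+1}\|H\|$. This applies to $D$ and $\hat D$ with $s=1$.*

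*Proof.* We have $\mathcal KH\mathcal K^{-1}=\sum_{\ell\le s}2^\ell\sum_jQ_{j+\ell}HQ_j$. The terms of each inner sum have orthogonal domains and orthogonal ranges, so that sum has norm at most $\|H\|$. For $\hat D$, note that $P_\perp$ preserves every $\mathcal F_j$. ∎

### A2.3 Probabilistic Estimates

**Proof of Lemma 4.4.** We first prove a bound over a deterministic class and then transfer it to $X$.

*Step 1: a deterministic class.* Let $G\in\mathbb R^{n\times d}$ be standard Gaussian, with row blocks $G_i\in\mathbb R^{m\times d}$. Let $\mathcal K_0$ be diagonal, equal to $2^j$ on the $j$-th group of $2r$ coordinates, $j\ge0$. Define
$$\mathcal C=\{(A,v):A^\top A=I_r,\ A^\top v=0,\ \|\mathcal K_0A\|\le24,\ \|\mathcal K_0v\|\le1\},$$
$$\Xi_i=G_i^\top G_i/m-I,\qquad \rho_i=\|\mathcal K_0^{-1/2}\Xi_i\mathcal K_0^{-1/2}\|,\qquad \chi_i=\mathbf 1\{24^2\rho_i\le1/2\}.$$
Since $\operatorname{tr}\mathcal K_0^{-1}\le4r$, (F2) gives
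$$\mathbb P(\chi_i=0)\le e^{-cm},\qquad \|\chi_i\rho_i^2\|_{L^p}\le C(r+p)/m.\tag{8}$$
For the second bound we use $\chi_i\rho_i\le1$ in the range $s>1$ of (F2). A union bound also gives, with probability at least $1-\beta/10$,
$$\max_i\rho_i\le C\sqrt{(q+\log N)/m},\quad\text{and hence }\chi_i=1\text{ for all }i.\tag{9}$$

For $(A,v)\in\mathcal C$, put
$$f_i(A,v)=A^\top\Xi_iv-(G_iA)^\dagger G_iv=\big[I-(I+A^\top\Xi_iA)^{-1}\big]A^\top\Xi_iv .$$
For a fixed pair, $G_iv$ is centered and independent of $G_iA$, and $f_i$ is linear in $G_iv$. Thus $\mathbb Ef_i=0$. The mean of an inverse Wishart matrix gives
$$\mathbb E\|f_i\|^2\le \frac{2r}m+\frac{2r}{m-r-1}\le1 .$$
By Cauchy–Schwarz and $m\ge C\log N$,
$$\|\mathbb E\chi_if_i\|\le\mathbb P(\chi_i=0)^{1/2}\le C/(m\sqrt N).\tag{10}$$

Give the triples $(A,v,x)$, with $(A,v)\in\mathcal C$ and $x$ a unit vector in $\mathbb R^r$, the metric
$$\mathsf d=\|\mathcal K_0^{1/2}(A-A')\|+\|\mathcal K_0^{1/2}(v-v')\|+\|x-x'\|.$$
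Both $A^\top\Xi_iA$ and $A^\top\Xi_iv$ are bounded by $C\rho_i$ and are $C\rho_i$-Lipschitz. If $\chi_i=1$, then $\|A^\top\Xi_iA\|\le1/2$, so $I-(I+A^\top\Xi_iA)^{-1}$ has the same two properties. Hence $\chi_ix^\top f_i$ is $C\chi_i\rho_i^2$-Lipschitz. It vanishes at $v=0$.

Deleting the coordinate groups beyond the $j$-th moves a triple by at most $25\cdot2^{-j/2}$. What remains lies in a ball of radius $26$ in a normed space of dimension at most $Cr^2(j+1)$. Therefore $\log\mathcal N(u)\le Cr^2\log^2(C/u)$ for $u$ up to the diameter, and the integral in (F3) is at most $Cr$.

Symmetrize with independent random signs and apply (F3) conditionally on $G$. By Minkowski's inequality and (8),
$$\Big\|\sup_{\mathcal C}\Big\|\frac1N\sum_i(\chi_if_i-\mathbb E\chi_if_i)\Big\|\Big\|_{L^p}\le\frac{C(r+\sqrt p)}N\Big\|\Big(\sum_i\chi_i\rho_i^4\Big)^{1/2}\Big\|_{L^p}\le\frac{C(r+p)^2}{m\sqrt N}.$$
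Take $p=\log(10/\beta)$ and apply Markov's inequality. Together with (9) and (10), this bounds $\sup_{\mathcal C}\|N^{-1}\sum_if_i\|$ by $Cq^2/(m\sqrt N)$, with probability at least $1-\beta/5$.

Define $\bar f$ in the same way, with $G$ and $n$ in place of $G_i$ and $m$. By (F2), $\sup_{\mathcal C}\|\bar f\|\le Cq/n$ with probability at least $1-\beta/10$. The terms linear in $\Xi_i$ cancel, because $G^\top G/n-I=N^{-1}\sum_i\Xi_i$. Thus
$$\sup_{\mathcal C}\Big\|\frac1N\sum_i(G_iA)^\dagger G_iv-(GA)^\dagger Gv\Big\|=\sup_{\mathcal C}\Big\|\bar f-\frac1N\sum_if_i\Big\|\le\frac{Cq^2}{m\sqrt N}.\tag{11}$$

*Step 2: transfer to $X$.* Choose an orthogonal matrix $\mathcal V$, measurable in $S$, whose leading columns span the successive spaces $\mathcal F_j$. Then $\mathcal K=\mathcal V\mathcal K_0\mathcal V^\top$.

Take the QR decomposition $X\mathcal V=\sqrt n\,OC_X$, with positive diagonal in $C_X$. Multiplying $X$ on the left by a fixed orthogonal matrix preserves its law and leaves $S$, $\mathcal V$ and $C_X$ unchanged. So $O$ is uniformly distributed among $n\times d$ matrices with orthonormal columns.

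Let $\sqrt n\,C_G$ be the triangular factor of an independent copy of $X$. The two QR factors of a Gaussian matrix are independent, so $G=\sqrt n\,OC_G$ is standard Gaussian. Moreover,
$$X_i=G_i\mathcal T,\qquad \mathcal T=C_G^{-1}C_X\mathcal V^\top .$$
By (F1), with probability at least $1-\beta/5$ we have $\|D\|\le10^{-6}$ and $\|\mathcal T^\top\mathcal T-I\|\le10^{-6}$. We work on this event and on the events of Step 1 for this $G$. The total failure probability is at most $\beta/2$.

The matrix $C_G^{-1}C_X$ is upper triangular. Lemma A.1, applied to the coordinate subspaces with $s=0$, gives $\|\mathcal K_0\mathcal Tv\|\le4\|\mathcal Kv\|$.

Let $A$ be admissible and $v\in\mathbb R^d$. Write $\mathcal TA=A'C_A$ with $A'^\top A'=I$, and $\mathcal Tv=A'w+v'$ with $A'^\top v'=0$. Then $\|C_A^{-1}\|\le2$, $\|\mathcal K_0A'\|\le24$ and $\|\mathcal K_0v'\|\le52\|\mathcal Kv\|$. Also
$$(X_iA)^\dagger X_iv=C_A^{-1}\big(w+(G_iA')^\dagger G_iv'\big),$$
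and the same identity holds for the pooled matrices. Part (b) follows from (11).

For (a), put $S_i=X_i^\top X_i/m$. Then $A^\top S_iA=C_A^\top(I+A'^\top\Xi_iA')C_A$. By (9), this is within $10^{-5}$ of $I$ when the constant in the hypothesis is large enough. If $A^\top v=0$, then
$$b_A(v)=A^\top Dv+\frac1N\sum_i\big[(A^\top S_iA)^{-1}-I\big]A^\top S_iv .$$
By Cauchy–Schwarz, $N^{-1}\sum_i\|A^\top S_iv\|\le1.1\|Xv\|/\sqrt n\le2\|v\|$. This proves (a). ∎

**Lemma A.2 (Isotropy of the starting directions).** *Let $n\ge d+q$ and $\alpha=C_1\sqrt{(d+q)/n}$, for a suitable absolute constant $C_1$. With probability at least $1-\beta/2$, we have $\|D\|\le\alpha$, and there are scalars $|\mu_j|\le\alpha^j$ such that for all $j\ge1$,*
$$\max\big\{\|V_*^\top\hat D^jP\|,\ \|V_*^\top\hat D^jV_*-\mu_jI\|\big\}\le C\sqrt{jq/n}\;\alpha^{j-1}.$$

*Proof.* By (F1), $\|D\|\le\alpha$ with probability at least $1-\beta/4$. If $d\le4q$, then $\alpha\le C\sqrt{q/n}$ and the claim holds with $\mu_j=0$.

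Suppose $d>4q$. The law of $S$ is invariant under rotations of $\operatorname{col}(P)^\perp$ that fix $P$. We may therefore replace $V_*$ by $OV_*$, where $O$ is an independent uniform rotation of this kind, and condition on $S$.

For unit vectors $x,y$, the functions
$$x^\top(OV_*)^\top\hat D^jPy\qquad\text{and}\qquad x^\top(OV_*)^\top\hat D^jOV_*y$$
are $2\|D\|^j$-Lipschitz in $O$. Their means are $0$ and $\mu_jx^\top y$, where $\mu_j=\operatorname{tr}[(P_\perp DP_\perp)^j]/(d-r)$.

Apply (F4) on $1/4$-nets of size at most $9^r$. Both operator norms are then at most $C\|D\|^j\sqrt{(q+j)/d}$, except with probability $2^{-j}\beta/4$. Sum over $j$, and use $\alpha\le C\sqrt{d/n}$ and $q+j\le2jq$. ∎

### A2.4 One Iteration

Put $\nu=\nu_0/\sqrt\Gamma$, where $\nu_0$ is a small absolute constant. The constants $C$ below do not depend on $\nu_0$. We choose $\nu_0$ after them, and the constant in (1) last.

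By (1) and Lemmas 4.4 and A.2, there is an event of probability at least $1-\beta$ on which Lemma 4.4(a) and the following bounds hold, for all $j\ge1$, all admissible $A$ and all $v$:
$$\|D\|\le\nu/4,\qquad|\mu_j|\le(\nu/2)^j,\tag{12}$$
$$\max\big\{\|V_*^\top\hat D^jP\|,\ \|V_*^\top\hat D^jV_*-\mu_jI\|\big\}\le(\nu/2)^j/\tau,\tag{13}$$
$$\|b_A(v)-(A^\top SA)^{-1}A^\top Sv\|\le(\nu/\tau)\|\mathcal Kv\|.\tag{14}$$
The rest of the proof of Theorem 4.5 is deterministic on this event.

We will write $T_t=V_t+Z_t$, starting from $V_0=T_0$ and $Z_0=0$. Define a positive definite matrix $\mathcal L_t$ by
$$\|\mathcal L_tv\|^2=\|\mathcal Kv\|^2+\sum_{j\ge0}\nu^{-2j}\|V_t^\top\hat D^jv\|^2 .$$
The series converges by (12). It penalizes overlap with the directions in which $V_t$ is still large. Lemma A.1 and a shift of the summation index give
$$\|v\|\le\|\mathcal L_tv\|,\qquad\|\mathcal L_t\hat Dv\|\le\nu\|\mathcal L_tv\|.\tag{15}$$

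The induction hypothesis is that $P^\top A_t$ is invertible and
$$T_t=V_t+Z_t,\qquad\operatorname{col}(V_t)\subseteq\operatorname{col}(V_*),\qquad\|V_t\|\le2\tau,\qquad\|\mathcal L_tZ_t\|\le1.\tag{H}$$
We omit the index $t$ in the next two lemmas and write $h(x)=\|Ex\|+\|\mathcal LZx\|$. Under (H), we have $h(x)\le2\|x\|$.

**Lemma A.3 (Residual of the averaged solution).** *Under (H), $A$ is admissible, and for all $x\in\mathbb R^r$,*
$$\|\mathcal LRx\|\le Ch(x),\qquad\|U^\top Rx\|\le C\nu h(x).$$

*Proof.* The matrix $U\Omega^{1/2}$ is an orthonormal basis of $\operatorname{col}(A)$. The columns of $U-Z=P+V$ lie in $\mathcal F_0$, where $\mathcal K$ is the identity. Since $\|\Omega\|\le1$,
$$\|\mathcal KA\|\le\|(U-Z)\Omega^{1/2}\|+\|\mathcal KZ\|\le3 .$$
So $A$ is admissible, and (3) gives $\|Rx\|\le2h$, where $h=h(x)$.

Write $P-R=UM$. Multiplying by $P^\top$ gives $M=I-P^\top R$, so
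$$R=PP^\top R-VM-ZM.\tag{16}$$
We have $ZM=Z-ZP^\top R$ and $VM=-P_\perp R-ZM$. These identities and (16) give, in turn,
$$\|\mathcal LZMx\|\le Ch,\qquad\|VMx\|\le Ch,\qquad\|\mathcal KRx\|\le Ch.\tag{17}$$

Since $b_A(R)=0$, (14) yields $\|A^\top SRx\|\le C\nu h/\tau$. As $U=AA^\top U$ and $\|U\|\le4\tau$, it follows that $\|U^\top SRx\|\le C\nu h$. Now
$$U^\top R=U^\top SR-(P+Z)^\top DR-V^\top\hat DR .$$
Therefore, with $\ell=\|\mathcal LRx\|$,
$$\|U^\top Rx\|\le C\nu h+\nu\ell.\tag{18}$$
The identities $V^\top R=U^\top R-(P+Z)^\top R$ and $V^\top VM=-V^\top R-V^\top ZM$ then give
$$\|V^\top Rx\|+\|V^\top VMx\|\le Ch+2\nu\ell.\tag{19}$$

For $j\ge1$, use (16) and $V=V_*V_*^\top V$ to write
$$V^\top\hat D^jR=V^\top V_*(V_*^\top\hat D^jP)P^\top R-\mu_jV^\top VM-V^\top V_*(V_*^\top\hat D^jV_*-\mu_jI)V_*^\top VM-V^\top\hat D^jZM .$$
By (12), (13), (17), (19) and $\|V\|\le2\tau$,
$$\nu^{-j}\|V^\top\hat D^jRx\|\le C2^{-j}(h+\nu\ell)+\nu^{-j}\|V^\top\hat D^jZMx\| .$$
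The $\ell_2$ norm over $j$ of the last term is at most $\|\mathcal LZMx\|\le Ch$. Adding the terms bounded in (17) and (19) gives $\ell\le Ch+C\nu\ell$. For small $\nu_0$, this means $\ell\le Ch$. The second claim follows from (18). ∎

**Lemma A.4 (Energy inequality).** *Under (H), the next iterate $A_+$ is well defined, $P^\top A_+$ is invertible, and*
$$T_+=T\Phi+\hat DR\Psi\tag{20}$$
*for some $r\times r$ matrices $\Phi,\Psi$. Put $c_0=0.01$ and*
$$\Delta=\big[P^\top DR\Lambda^{1/2},\ -U^\top R\Lambda^{1/2}\big].$$
*Then any two matrices $Y,F$ of equal size with $r$ columns satisfy*
$$\|Y\Phi+F\Psi\|_F^2\le\|Y\|_F^2-c_0\|Y\Lambda^{1/2}\|_F^2+C\|Y\Delta\|_F^2+C\|F\Lambda^{1/2}\|_F^2.\tag{21}$$

*Proof.* Put $\Theta=I-R^\top U$ and $H=P^\top SR$. By (5), $\operatorname{col}(\tilde A)$ is spanned by
$$\tilde U=U+SR\Lambda\Theta,\qquad\text{and}\qquad P^\top\tilde U=I+H\Lambda\Theta .$$
Lemma A.3 gives $\|\Theta-I\|\le C\nu$. By (3), $E^\top R=E^\top E$, so (6) gives
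$$H=E^\top E+\Omega U^\top R+P^\top DR .$$
Thus $\|H-E^\top E\|\le C\nu$. It follows that $J=(I+\Lambda^{1/2}\Theta H\Lambda^{1/2})^{-1}$ exists and
$$\|J-J_0\|\le C\nu,\qquad\text{where } J_0=(I+\Lambda^{1/2}E^\top E\Lambda^{1/2})^{-1}\ \text{ and }\ \tfrac13I\preceq J_0\preceq I .$$
The matrices $I+H\Lambda\Theta$ and $J^{-1}$ have the same determinant. So $P^\top\tilde U$ is invertible, and $\tilde A$ has full column rank.

Set
$$\Psi=\Lambda\Theta(I+H\Lambda\Theta)^{-1}=\Lambda^{1/2}J\Lambda^{1/2}\Theta,$$
so that $(I+H\Lambda\Theta)^{-1}=I-H\Psi$. By (16), $P_\perp SR=-TM+\hat DR$. Hence
$$T_+=P_\perp\tilde U(P^\top\tilde U)^{-1}=T\big(I-(H+M)\Psi\big)+\hat DR\Psi .$$
Since $H+M=I+P^\top DR$, this is (20) with $\Phi=I-(I+P^\top DR)\Psi$.

Write $\Delta=[\Delta_1,\Delta_2]$, and put
$$u=Y\Lambda^{1/2},\qquad u_1=u+Y\Delta_1-F\Lambda^{1/2},\qquad u_2=Y\Theta^\top\Lambda^{1/2}=u+Y\Delta_2 .$$
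Then $Y\Phi+F\Psi=Y-u_1J\Lambda^{1/2}\Theta$. Using $\|\Lambda\|\le1.98$,
$$\|Y\Phi+F\Psi\|_F^2\le\|Y\|_F^2-2\langle u_2,u_1J\rangle+(1.98+C\nu)\|u_1J\|_F^2 .$$
Both $u_1$ and $u_2$ are within $s=\|Y\Delta\|_F+\|F\Lambda^{1/2}\|_F$ of $u$ in Frobenius norm. So the right side is at most
$$\|Y\|_F^2-\langle u,\,u(2J_0-1.98J_0^2)\rangle+C\nu\|u\|_F^2+Cs\|u\|_F+Cs^2 .$$
Finally, $2x-1.98x^2\ge0.02$ on $[1/3,1]$. Young's inequality gives (21) for small $\nu_0$. ∎

### A2.5 Proof of Theorem 4.5

In accordance with (20), define
$$V_{t+1}=V_t\Phi_t,\qquad Z_{t+1}=Z_t\Phi_t+\hat DR_t\Psi_t .$$
This preserves the first two conditions of (H), and
$$\|\mathcal L_{t+1}v\|\le\max\{1,\|\Phi_t\|\}\,\|\mathcal L_tv\|.\tag{22}$$
Put
$$g_t^2=\|E_t\Lambda^{1/2}\|_F^2+\|\mathcal L_tZ_t\Lambda^{1/2}\|_F^2 .$$
Under (H), we have $g_t^2\le2\operatorname{tr}\Lambda\le4k$. Lemma A.3 and (15) give
$$\|\Delta_t\|+\|\mathcal L_t\hat DR_t\Lambda^{1/2}\|\le C\nu\sqrt{\lambda_1},\qquad\|\Delta_t\|_F+\|\mathcal L_t\hat DR_t\Lambda^{1/2}\|_F\le C\nu g_t.\tag{23}$$
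Hypothesis (H) holds at $t=0$ by (7). We propagate its two norm bounds separately for the two possible values of $\Gamma$.

**Case 1: $k=r$ and $\Gamma=\kappa^2$.** Here $\nu^2\lambda_1=\nu_0^2\lambda_r$. By (23), the term in (21) involving $\Delta$ can be absorbed:
$$\|Y\Phi_t+F\Psi_t\|_F^2\le\|Y\|_F^2-\tfrac{c_0}2\|Y\Lambda^{1/2}\|_F^2+C\|F\Lambda^{1/2}\|_F^2.\tag{24}$$
Taking $F=0$ gives $\|\Phi_t\|\le1$, so $\|V_{t+1}\|\le\|V_t\|$. For a unit vector $y$, take $Y=y^\top\mathcal L_tZ_t$ and $F=y^\top\mathcal L_t\hat DR_t$. Then
$$\|y^\top\mathcal L_tZ_{t+1}\|^2\le1-\tfrac{c_0}2\lambda_r+C\nu_0^2\lambda_r\le1 .$$
By (22), hypothesis (H) holds at time $t+1$.

**Case 2: $\Gamma=k\log(3\tau)$.** Put
$$z_t=\|\mathcal L_tZ_t\|_F^2,\qquad \phi_t=\log\det(I+T_tT_t^\top)\ge0 .$$
We add $z_t\le1$ to the induction hypothesis and assume it at all times $s\le t$.

Applying (21) to row vectors with $F=0$ gives
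$$\|\Phi_s\|^2\le1+C\nu^2g_s^2.\tag{25}$$
Next take $Y=\mathcal L_sZ_s$ and $F=\mathcal L_s\hat DR_s$. By (23),
$$\|\mathcal L_sZ_{s+1}\|_F^2\le z_s-c_0\|\mathcal L_sZ_s\Lambda^{1/2}\|_F^2+C\nu^2g_s^2 .$$
This is at most $2$, because $\nu^2g_s^2\le4\nu_0^2$. So (22) and (25) yield
$$z_{s+1}\le z_s-c_0\|\mathcal L_sZ_s\Lambda^{1/2}\|_F^2+C\nu^2g_s^2.\tag{26}$$

Finally take $Y=(I+T_sT_s^\top)^{-1/2}T_s$ and $F=(I+T_sT_s^\top)^{-1/2}\hat DR_s$. By (6), $Y^\top Y=I-\Omega_s=E_s^\top E_s$, and in particular $\|Y\|\le1$. Concavity of $\log\det$, followed by (21) and (23), gives
$$\phi_{s+1}-\phi_s\le\|Y\Phi_s+F\Psi_s\|_F^2-\|Y\|_F^2\le-c_0\|E_s\Lambda^{1/2}\|_F^2+C\nu^2g_s^2.\tag{27}$$

Adding (26) and (27) shows that $z_s+\phi_s$ drops by at least $c_0g_s^2/2$ at each step. By (7),
$$\sum_{s\le t}g_s^2\le Ck\log\tau,\qquad\text{so}\qquad\nu^2\sum_{s\le t}g_s^2\le C\nu_0^2.\tag{28}$$
Now (26) gives $z_{t+1}\le C\nu_0^2\le1$, and (25) gives $\|V_{t+1}\|\le\tau e^{C\nu_0^2}\le2\tau$. This closes the induction.

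In both cases every iterate is well defined and admissible, so (4) holds for all $t$.

**Convergence for $k=r$.** Take $Y=T_t$ and $F=\hat DR_t$. By (3), (6) and (12), $\|F\Lambda^{1/2}\|_F\le\nu\|T_t\Lambda^{1/2}\|_F$. In Case 1, (24) gives
$$\|T_{t+1}\|_F^2\le(1-c_0\lambda_r/4)\|T_t\|_F^2 .$$
In Case 2, (21) and (23) give
$$\|T_{t+1}\|_F^2\le(1-c_0\lambda_r/4+C\nu^2g_t^2)\|T_t\|_F^2 .$$
Using (28) in Case 2, we obtain in both cases $\|T_t\|_F^2\le2e^{-c_0\lambda_rt/4}\|T_0\|_F^2$. Since $\delta_t\le\|T_t\|_F$ and $\|T_0\|_F\le\sqrt r\,\tau\delta_0$, part (a) follows.

**Convergence for $k<r$.** We are in Case 2. In this paragraph, $E$ and $R$ denote their first $k$ columns, and $\Lambda$ denotes its leading $k\times k$ block. Put $w_t=\|E_t\Lambda^{1/2}\|_F^2$, so that $\lambda_k\delta_t^2\le w_t\le g_t^2$. By (28), there is a time $t_0\le Ck\log(3\tau)/\lambda_k$ with $w_{t_0}\le10^{-8}\lambda_k$.

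Suppose $w_t\le10^{-8}\lambda_k$, so that $\|E\|\le10^{-4}$. By (5),
$$A^*-\tilde AA_t^\top A^*=E-K,\qquad K=SR\Lambda(I-R^\top A^*).$$
By (3), (12) and $\|R\|\le2\cdot10^{-4}$, we have $\|K-E\Lambda\|_F\le10^{-3}\|E\Lambda\|_F$. Orthogonal projection onto $\operatorname{col}(\tilde A)$ minimizes the error, so
$$w_{t+1}\le\|(E-K)\Lambda^{1/2}\|_F^2\le w_t-2\langle E\Lambda,K\rangle+1.98\|K\|_F^2\le w_t-c_0\|E\Lambda\|_F^2 .$$
Hence $w_{t+1}\le(1-c_0\lambda_k)w_t$. By induction, $\delta_t^2\le e^{-c_0\lambda_k(t-t_0)}$ for all $t\ge t_0$. This proves (b). ∎

### A2.6 Proof of Corollary 4.7

Write $A_0=G(G^\top G)^{-1/2}$, with $G\in\mathbb R^{d\times r}$ standard Gaussian. Then $\tau\le\|G\|/\sigma_{\min}(G^\top A^*)$, and $G^\top A^*$ is an $r\times k$ standard Gaussian matrix.

Applying (F1) to $G$ and to a $k\times k$ submatrix of $G^\top A^*$ gives $\tau^2\le Crd$ with probability at least $0.995$. If $r\ge2k$ and $r$ exceeds an absolute constant, (F1) gives $\sigma_{\min}(G^\top A^*)\ge c\sqrt r$, so $\tau^2\le Cd/r$ with the same probability. For bounded $r$, the two bounds on $\tau^2$ agree up to a constant. Now apply Theorem 4.5 with $\beta=0.005$, for which $q\le Cr$. ∎

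### A2.7 Proof of Proposition 4.8

(a) Let $\Pi$ project onto $\ker X$, and put $W'=(I-2\Pi)W^*$. The pairs $(X,W')$ and $(X,W^*)$ have the same law and produce the same labels. Hence
$$2\,\mathbb E\|\hat W-W^*\|_F^2=\mathbb E\big[\|\hat W-W^*\|_F^2+\|\hat W-W'\|_F^2\big]\ge\tfrac12\mathbb E\|W^*-W'\|_F^2=2\,\mathbb E\|\Pi W^*\|_F^2 .$$
The claim follows from $\mathbb E\Pi=(1-n/d)I$.

(b) Here $\|T_t\|=\tan\theta_t$, and $\lambda=2\eta\sigma_1^2\le1/2$. The formulas in the proof of Lemma A.4 give $|\Psi|\le(1+C\nu)\lambda$ and $\Phi\ge1-(1+C\nu)\lambda$. Also $\|\hat DR\|\le\nu\|T\|$. By (20),
$$\|T_{t+1}\|\ge(1-\tfrac32\lambda)\|T_t\|\ge e^{-3\lambda}\|T_t\| .\qquad∎$$

### A2.8 Proof of Theorem 4.9

Here $P=A^*$. We work on the events of Lemmas 4.4 and A.2. The constants in the hypothesis are taken large enough that $\|D\|\le\alpha\le1/32$.

We show by induction that $A_t$ is admissible and $M_t:=b_{A_t}(P)$ is invertible. At $t=0$, we have $\mathcal KA_0=A_0$. The determinant of $M_0$ is a rational function of the data. It equals $\det(A_0^\top P)\ne0$ when every $X_i$ is $A_0^\top$ padded with zero rows. It is therefore nonzero almost surely.

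Assume the claim at time $t$. Since $B_{t+1}=M_tB^*$, the update (2) reads $\tilde A=A_t+SRM_t^{-1}$. Thus
$$\tilde AM_t=(P-R)+SR=P+DR .$$
By (3), $\|R\|\le1.01\,\delta_t$. Hence $\|M_t\|=\|P-R\|\le2.01$ and $\|\mathcal KR\|\le1+3\|M_t\|\le8$. Using Lemma A.1,
$$\|\mathcal K(P+DR)\|\le1+32\alpha\le2,\qquad\sigma_{\min}(P+DR)\ge1-2\alpha\ge\tfrac23 .$$
So $A_{t+1}$ is well defined and admissible, and
$$\delta_{t+1}\le\|DR\|\le2\alpha\delta_t .$$
The next residual has norm less than one by (3), so $A_{t+1}M_{t+1}=P-R_{t+1}$ has rank $r$. This closes the induction and gives the rate $\gamma=2\alpha$. The bound on the product is (4). ∎
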